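# Optimal Size of Logarithmic-Depth GroupSort Neural Networks for Lipschitz Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many neurons a norm-constrained GroupSort Neural Network (NN) needs to approximate every 1-Lipschitz function on $[0,1]^d$, $d\ge2$, with uniform error $\epsilon$. Tanielian, Sangnier and Biau showed that $O(\epsilon^{-d^2})$ neurons suffice at logarithmic depth, with no accompanying lower bound. We show that the optimal number at this depth is $\epsilon^{-d^2/(d+2)}$, up to logarithmic factors. The upper bound needs no slack in the Euclidean Lipschitz constant. It builds Two-Level Lattice (TLL) NNs by adaptive subdivision, and then evaluates many different TLL NNs on one shared set of neurons. The exponent is optimal at every subpolynomial depth, and at every larger depth when $d=2$. Finally, we show that for $d\ge3$, polynomial depth strictly lowers the exponent, but cannot bring it down to the value $d/2$ attained by unconstrained NNs.

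## I. Introduction

Neural Networks (NNs) with a guaranteed Lipschitz constant are used as certifiably robust classifiers and as critics for the Wasserstein distance. Since the Lipschitz constant of a general NN is hard to compute, the guarantee is usually enforced by constraining each weight matrix. Anil, Lucas and Grosse [1] showed that suitably constrained NNs with the GroupSort activation still approximate every 1-Lipschitz function. It is therefore natural to ask what the constraints cost in network size.

Tanielian, Sangnier and Biau [15, Theorem 2] gave the first quantitative answer: depth $O(\log(1/\epsilon))$ and $O(\epsilon^{-d^2})$ neurons suffice on $[0,1]^d$. They record that no lower bound is known [15, Table 1]. Two candidates for the true exponent suggest themselves. A construction that spends a few neurons per grid point would have exponent $d$. Unconstrained ReLU NNs attain $d/2$ [14], because $S$ neurons can carry about $S^2$ weights.

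In this paper, we show that for $d\geq 3$ neither candidate is correct. All results are for a fixed dimension $d\ge2$, and logarithmic factors are omitted in this summary:

*(i)* Approximating every 1-Lipschitz function requires (Theorem 1):

- *(a)* $\epsilon^{-d^2/(d+2)}L^{-2d/(d+2)}$ neurons at depth $L$; and
- *(b)* $\epsilon^{-3d^2/(5d+2)}$ neurons at any depth.

*(ii)* Approximating every 1-Lipschitz function is possible with (Theorems 2 and 3):

- *(a)* $\epsilon^{-d^2/(d+2)}$ neurons at depth $O(\log(1/\epsilon))$; and
- *(b)* $\epsilon^{-(3d-2)/4}$ neurons at polynomial depth.

Items *(i-a)* and *(ii-a)* settle the question in the depth regime of [15]. Items *(i-b)* and *(ii-b)* agree for $d=2$. For $d\ge3$ and unrestricted depth, we do not determine the exact exponent.

Our construction is related to the reachability analysis of Ferlez and Shoukry [7] for Two-Level Lattice (TLL) NN controllers. They use the fact that the Lipschitz constant of a TLL NN is bounded by its first layer alone, whatever its selector sets are. They also subdivide a cube only where a cheap bound is inconclusive. We use that Lipschitz fact, and a subdivision that resembles theirs, to build small TLL NNs that have exactly the permitted Lipschitz bound. We then let their selector sets and biases change from one cube to the next, so that distant cubes share neurons. The information that distinguishes the cubes is stored in dense layers, whose capacity under the norm constraint determines the exponent.

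**Related work:** Universality of Lipschitz-constrained architectures is studied in [1], [6], [11], [12], and limitations on Boolean inputs in [18]. The closest results are [15] and the recent paper [8], which gives Hölder approximation rates and covering number bounds for GroupSort NNs. We know of no earlier upper bound on the number of neurons with exponent below $d$, nor a lower bound with exponent above $d/2$. Several of our tools are classical. The lower bound combines layerwise covering [2] with Maurey's sampling argument [13], in a two-scale form similar to [9]. The counting argument in Proposition 1 is an approximate version of the regularity of transport rays [5]. Storing a table in a dense layer is standard for unconstrained NNs [14], and programmable wiring comes from switching networks and universal circuits [3], [16], [17].

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, and Lipschitz constants always refer to this norm. The constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $d$. We assume throughout that $\epsilon>0$ is sufficiently small in terms of $d$. Define
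$$\alpha\triangleq\frac{d^2}{d+2},\qquad p\triangleq d-\alpha=\frac{2d}{d+2},$$
and note that $\alpha\ge d/2$. Let $\operatorname{clip}_A(y)\triangleq\max\{-A,\min\{y,A\}\}$.

For a cube $Q$ with side $s$ and center $c_Q$, let $D_Q$ and $D_Q^+$ be the closed balls about $c_Q$ of radii $2ds$ and $5ds$. The *children* of $Q$ are the $2^d$ cubes obtained by halving its edges. We freely extend real 1-Lipschitz functions to all of $\mathbb R^d$ by McShane's theorem [10].

### B. GroupSort Neural Networks

**Definition 1 (Norm-Constrained GroupSort NN [1], [15]).** A **GroupSort NN of depth** $L$ is a function
$$T_L\circ\sigma_{L-1}\circ T_{L-1}\circ\dots\circ\sigma_1\circ T_1 .$$
Here $T_l(z)=W_lz+b_l$ maps $\mathbb R^{n_{l-1}}$ to $\mathbb R^{n_l}$, with $n_0=d$ and $n_L=1$. The map $\sigma_l$ splits the coordinates into consecutive groups and sorts each group. The **size** is $n_1+\dots+n_{L-1}$, and the **width** is the largest of these terms. The NN is **norm-constrained** if the rows of $W_1$ have Euclidean norm at most 1 and the rows of $W_2,\dots,W_L$ have $\ell_1$ norm at most 1.

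Sorting is nonexpansive in the max-norm, so every neuron of such a NN is 1-Lipschitz.

### C. TLL NNs and Lattice Circuits

**Definition 2 (TLL NN, cf. [7]).** A **TLL NN of size** $(N,M)$ computes $\max_{j\le M}\min_{i\in\Sigma_j}\ell_i$. The affine functions $\ell_1,\dots,\ell_N$ are its **local linear functions**, and the sets $\Sigma_j$ are its **selector sets**.

A TLL NN is 1-Lipschitz whenever its local linear functions are (cf. [7, Lemma 1]). The following generalization retains this property.

**Definition 3 (Circuit).** A **circuit** is an acyclic network of three kinds of gates:

- input gates $x\mapsto\langle u,x\rangle+b$ with $|u|\le1$;
- binary $\max$ and $\min$ gates;
- averaging gates $\sum_iw_iy_i+b$, of any fan-in, with $\sum_i|w_i|\le1$.

It is **layered** if the input gates form layer 0 and every other gate reads only the preceding layer. Its **width** is then the size of its largest layer.

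**Lemma 1.** A circuit with $G$ gates and depth $H$ can be made layered with width at most $G$ and depth $H$. A layered circuit of width $W$ and depth $H$ is computed by a norm-constrained GroupSort NN with groups of two, width at most $2W$ and depth $H+2$.

*Proof.* For the first claim, copy every computed value forward with averaging gates. For the second, assign one group to each gate. A $\max$ or $\min$ gate sorts its two arguments. Any other gate sorts two copies of its value. The last affine map picks the output. ∎

## III. Problem Formulation

**Definition 4 (Approximation Size).** Let $S(\epsilon,L)$ be the least $S$ with the following property. For every 1-Lipschitz $f:[0,1]^d\to\mathbb R$, there is a norm-constrained GroupSort NN $g$, with groups of two, depth at most $L$ and size at most $S$, such that
$$\sup_{x\in[0,1]^d}|f(x)-g(x)|\le\epsilon .$$
We write $S(\epsilon,\infty)$ when the depth is unrestricted.

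Our problem is to determine the growth of $S(\epsilon,L)$. Note that $f$ and $g$ have the *same* Lipschitz bound. Rescaling $f$ buys only $O(\epsilon)$ slack, so a construction cannot afford to lose even a constant factor in the Lipschitz constant.

## IV. Size Lower Bounds for GroupSort NNs

We first bound the information that one neuron can add, given the preceding layer.

**Lemma 2.** Let $0<\delta\le1/2$, and let $X\subset[0,1]^d$ contain $0$ and have at most $\delta^{-d}$ points. Let $h_1,\dots,h_n$ be 1-Lipschitz functions on $X$ that vanish at $0$. Then
$$\mathcal K\triangleq\Big\{\sum_iw_ih_i:\sum_i|w_i|\le1\Big\}$$
contains a $\delta$-net of itself, in the sup-norm on $X$, whose log-cardinality is at most
$$C\min\{\delta^{-p},n\}\log^2(2n/\delta).$$

*Proof.* Since $|h_i|\le\sqrt d$, a net of the $\ell_1$ ball gives a net of $\mathcal K$ with $(C/\delta)^n$ elements. It remains to prove the bound with $\delta^{-p}$.

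Let $k=\lceil\delta^{-2/(d+2)}\rceil$. Partition $[0,1]^d$ into $k^d$ equal cubes, and choose a representative point of $X$ in each cube that meets $X$. Let $Ph(x)$ be the value of $h$ at the representative of $x$. Then $|h_i-Ph_i|\le\sqrt d/k$.

Let $g\in\mathcal K$. The function $Pg$ is within $\delta/4$ of one of $(C/\delta)^{k^d}$ fixed functions. The remainder $g-Pg$ is the mean of a random element of $\{0\}\cup\{\pm(h_i-Ph_i)\}_{i\le n}$. By Hoeffding's inequality [4], an average of $q$ independent copies deviates from this mean by more than $\delta/4$ somewhere on $X$ with probability at most
$$2|X|\exp\big(-q\delta^2k^2/(32d)\big).$$
Since $(\delta k)^{-2}\le\delta^{-p}$, this is less than 1 for some $q=O(\delta^{-p}\log(1/\delta))$. There are at most $(2n+1)^q$ such averages.

Thus $\mathcal K$ is covered by $(C/\delta)^{k^d}(2n+1)^q$ balls of radius $\delta/2$, where $k^d=O(\delta^{-p})$. Choose one point of $\mathcal K$ in each ball that meets it. ∎

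**Theorem 1.** For every $L\ge1$,
$$S(\epsilon,L)\ge\frac{c\,\epsilon^{-\alpha}L^{-p}}{\log^2(1/\epsilon)}
\qquad\text{and}\qquad
S(\epsilon,\infty)\ge\frac{c\,\epsilon^{-3d^2/(5d+2)}}{\log^2(1/\epsilon)}.$$
Both bounds also hold if groups of arbitrary sizes are allowed.

*Proof.* Suppose size $S$ suffices, and put $V=S+d$. Since affine functions do not suffice, $S\ge1$ and $V=O(S)$. We may assume $V\le\epsilon^{-d}$.

Let $X=12\epsilon\mathbb Z^d\cap[0,1]^d$. Every function $X\to\{0,12\epsilon\}$ that vanishes at $0$ is 1-Lipschitz. Each is therefore within $2\epsilon$ on $X$ of $g-g(0)$, for some admissible NN $g$. These $2^{|X|-1}$ functions are $12\epsilon$ apart. Hence any $3\epsilon$-cover of the functions $g-g(0)$ on $X$ has log-cardinality at least $c\epsilon^{-d}$. We now construct such a cover.

There are at most $4^V$ choices of widths and groupings. Fix one, with depth $L'\le V$, and fix numbers $\delta_l\ge\epsilon/V$ with $\sum_{l=1}^{L'}\delta_l\le\epsilon$. Let $H_l$ be the output of layer $l$ minus its value at $0$. With $H_0(x)=x$ and $\sigma_{L'}$ the identity,
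$$H_l=\sigma_l(W_lH_{l-1}+\beta_l)-\sigma_l(\beta_l),\tag{1}$$
where $\beta_l$ is the pre-activation at $0$.

We may take $\beta_l\in[0,2\sqrt d\,n_l]^{n_l}$ in (1). Indeed, the entries of $W_lH_{l-1}$ lie in $[-\sqrt d,\sqrt d]$. So if two consecutive sorted entries of $\beta_l$ in one group differ by more than $2\sqrt d$, shrinking that gap to $2\sqrt d$ does not change (1). Neither does translating a whole group.

Put $\hat H_0=H_0$ and define recursively
$$\hat H_l=\sigma_l(\hat g_l+\hat\beta_l)-\sigma_l(\hat\beta_l).$$
Here $\hat\beta_l$ is $\beta_l$ rounded to multiples of $\delta_l$. Each entry of $\hat g_l$ is a net point within $\delta_l$ of the corresponding entry of $W_l\hat H_{l-1}$. For $l\ge2$ we use the net that Lemma 2 assigns to $\hat H_{l-1}$. For $l=1$ we use a net of $(C/\delta_1)^d$ linear functions of norm at most 1.

The entries of $\hat H_l$ are 1-Lipschitz and vanish at $0$, so the recursion can continue. In the sup-norm on $X$,
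$$\|H_l-\hat H_l\|\le\|H_{l-1}-\hat H_{l-1}\|+3\delta_l .$$
The possible functions $\hat H_{L'}$ therefore form a $3\epsilon$-cover for this architecture. Its log-cardinality is at most
$$C\log^2(1/\epsilon)\sum_{l=1}^{L'}n_l\min\{\delta_l^{-p},n_{l-1}\}.\tag{2}$$

First choose $\delta_l=\epsilon/L'$. Taking the union over architectures gives
$$c\epsilon^{-d}\le CV(L/\epsilon)^p\log^2(1/\epsilon),$$
which is the first claim.

Next choose $\delta_l=\epsilon n_{l-1}/V$. For every $n>0$,
$$\min\{(V/(\epsilon n))^p,n\}\le(V/\epsilon)^{p/(1+p)},$$
and $p/(1+p)=2d/(3d+2)$. Hence
$$c\epsilon^{-d}\le CV(V/\epsilon)^{2d/(3d+2)}\log^2(1/\epsilon).$$
Solving for $V$ gives the second claim. ∎

If every row has $O(1)$ nonzero weights, then the minimum in (2) can be replaced by a constant. Such NNs need $c\epsilon^{-d}/\log^2(1/\epsilon)$ neurons. A matching construction must therefore use layers of large fan-in.

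## V. TLL Barriers and Tables

The upper bound has two ingredients. A *barrier* prevents a local approximation from overshooting $f$ elsewhere. A *table* supplies one prescribed bit near each point of a grid.

### A. TLL Barriers by Adaptive Subdivision

**Proposition 1.** Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, and let $Q$ be a cube of side $s\ge\epsilon$. There is a TLL NN $B_Q$ with $N,M=O((s/\epsilon)^{d/2})$ such that
$$B_Q\ge f\ \text{ on }Q,\qquad B_Q\le f+48d\epsilon\ \text{ on }D_Q^+\setminus D_Q.\tag{3}$$
The gradients of its local linear functions lie in a set $\mathcal U_s$ of $O((s/\epsilon)^{d/2})$ vectors of norm at most 1. This set depends only on $d$ and $s/\epsilon$, and $\mathcal U_s\subseteq\mathcal U_{2s}$.

*Proof.* Rescale so that $Q$ has side 1 and the accuracy is $\delta=\epsilon/s$. Let $K\ge0$ be the least integer with $4^{-K}\le\delta$. For each dyadic $r\le1$, fix a maximal $r$-separated subset $U_r$ of the unit sphere. Put $\mathcal U_s=\{0\}\cup\bigcup_{k\le K}U_{2^{-k}}$.

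For $a\in Q$ and $x\in D_Q^+\setminus D_Q$, we have $3d/2\le|a-x|\le6d$. Define the direction and the slack
$$v(a,x)=\frac{a-x}{|a-x|},\qquad\Delta(a,x)=f(x)-f(a)+|a-x|\ge0 .$$

*Construction.* For a dyadic subcube $E\subseteq Q$ of side $r\ge2^{-K}$ and for $u\in U_r$, define the affine function
$$\ell_{E,u}(x)=\max_{a\in E}\big(f(a)+\langle u,x-a\rangle\big).$$
Keep every pair $(E,u)$ with $r=1$. For $r<1$, keep $(E,u)$ if there are a point $a$ in the parent of $E$ and a point $x\in D_Q^+\setminus D_Q$ with
$$\Delta(a,x)\le48d(2r)^2,\qquad|u-v(a,x)|\le r.\tag{4}$$
The *list* of $E$ consists of its kept functions $\ell_{E,u}$ and the constant $\max_Qf$. Let $\mu_E$ be the minimum of this list, and set
$$B_Q=\max_{Q=E_0\supset\dots\supset E_K}\ \min_{0\le k\le K}\mu_{E_k},\tag{5}$$
where each $E_{k+1}$ is a child of $E_k$. This is a TLL NN with $M=2^{Kd}$.

*Inequalities.* We have $\mu_E\ge f$ on $E$. Each point of $Q$ lies in all cubes of some chain, so $B_Q\ge f$ on $Q$.

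Now fix $x\in D_Q^+\setminus D_Q$ and any chain. Put $m_k=\min_{a\in E_k}\Delta(a,x)$. Let $k$ be the first index with $m_k>48d\,4^{-k}$, or $k=K$ if there is none, and let $r=2^{-k}$. If $k\ge1$, choose $a\in E_{k-1}$ attaining $m_{k-1}$. If $k=0$, choose any $a\in Q$. Choose $u\in U_r$ within $r$ of $v(a,x)$. Then $(E_k,u)$ is kept.

For $a'\in E_k$,
$$|v(a',x)-v(a,x)|\le\frac{2|a-a'|}{|a-x|}\le3r,$$
so $|u-v(a',x)|\le4r$. Consequently,
$$f(a')+\langle u,x-a'\rangle=f(x)-\Delta(a',x)+\tfrac12|a'-x|\,|u-v(a',x)|^2\le f(x)-m_k+48dr^2 .$$
By the choice of $k$, this is at most $f(x)+48d\delta$. Thus every chain in (5) has a term that is at most $f(x)+48d\delta$, which proves (3).

*Size.* We show that $O(r^{-d})$ pairs are kept at side $r<1$. For each such pair, fix a witness $(a,x)$ of (4), and put $v=v(a,x)$ and $y=a-v$. Let $\eta=192dr^2$. The point $y-v=a-2v$ lies on the segment from $a$ to $x$, so
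$$f(y+v)-f(y-v)\ge2-\eta .$$
Add this inequality for two pairs, with data $(y,v)$ and $(y',v')$, and write $w=y-y'$. Applying the Lipschitz bound crosswise gives
$$4-2\eta\le|v+v'+w|+|v+v'-w|\le2\sqrt{4-|v-v'|^2+|w|^2}.$$
Since $2\sqrt{4+t}\le4+t/2$, we obtain
$$|v-v'|^2\le|y-y'|^2+4\eta.\tag{6}$$

The points $y$ lie in a bounded region, which is covered by $O(r^{-d})$ cubes of side $r$. Consider the pairs whose $y$ lies in one of these cubes. By (6), their directions $v$ are within $O(r)$ of each other, and so are their points $a=y+v$. This leaves $O(1)$ possibilities for $u$ and for $E$.

Summing over $r$ shows that the lists have total length $O(2^{Kd})=O(\delta^{-d/2})$. ∎

Given the values $\mu_E$, formula (5) can be evaluated from the smallest cubes upward: the value at $E$ is the minimum of $\mu_E$ and the maximum of the values at its children. This circuit has $O(2^{Kd})$ gates and depth $O(K+1)$, and it does not depend on $f$.

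### B. Tables in Dense Layers

**Proposition 2.** Let $n,\tau\ge1$ be integers, let $\rho>0$, and let $t:\{0,\dots,n-1\}^d\to\{\pm1\}$. There is a layered circuit of width $O(n^\alpha\tau^{-p}+n^{d/2})$ and depth $O(\tau\log(2n))$ that outputs $t(z)\rho/4$ whenever $\|x-\rho z\|_\infty\le\rho/4$. The same holds for any translate of the grid.

*Proof.* Say that $x$ is *near* $z$ if $\|x-\rho z\|_\infty\le\rho/4$. Put
$$\nu_0=\min\{(n\tau)^{2/(d+2)},n^{1/2}\},\qquad b=2^{d+1}\lceil n/\nu_0\rceil,\qquad A=b\rho/8 .$$
Let $\nu$ be the power of two in $[\nu_0,2\nu_0)$, and let $m=\nu^d$. Then
$$b\nu\ge n,\qquad\tau b\ge2\sqrt m,\qquad b^d+m+b\nu=O(n^\alpha\tau^{-p}+n^{d/2}).\tag{7}$$
Extend $t$ arbitrarily to $\{0,\dots,b\nu-1\}^d$. Write $z=bi+r$, with *block* $i\in\{0,\dots,\nu-1\}^d$ and *residue* $r\in\{0,\dots,b-1\}^d$.

*Residue signals.* Define
$$\pi_r(x)=\min_{1\le k\le d}\ \max_{0\le j<\nu}\big(\rho/2-|x_k-\rho(bj+r_k)|\big).$$
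Near a point with residue $r$, we have $\pi_r\ge\rho/4$ and $\pi_{r'}\le-\rho/4$ for $r'\ne r$. There are only $db$ distinct inner maxima, so all the $\pi_r$ together need $O(b\nu+b^d)$ gates.

*Block signals.* The *type* of $r$ is the vector $e\in\{0,1\}^d$ with $e_k=\lfloor2r_k/b\rfloor$. Near a point of type $e$ in block $i$, the coordinate $x_k$ lies in $I_{i_k}$, where
$$I_j=\rho\big[bj+e_kb/2-\tfrac12,\ bj+(e_k+1)b/2-\tfrac12\big].$$
Consecutive intervals are $4A$ apart. For any index set $\mathcal J$, the function
$$\max\Big\{-2A,\ \max_{j\in\mathcal J}\big(2A-\operatorname{dist}(x_k,I_j)\big)\Big\}$$
uses $O(\nu)$ gates. It equals $2A$ on the intervals indexed by $\mathcal J$ and $-2A$ on the others. In this way we encode every binary digit of $i$ as $\pm2A$, separately for each type.

On such values, $\max\{\min\{y,y'\},\min\{-y,-y'\}\}$ multiplies the signs of $y$ and $y'$. Let $\chi_w$ range over the $m$ Walsh characters of the digits of $i$. With $O(m)$ gates in total, we obtain signals $\phi_{e,w}$ that equal $2A\chi_w(i)$ near points of type $e$ in block $i$.

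*One round.* Let $y$ be a signal with $|y|\le\rho/4\le A$. Near points of type $e$ in block $i$,
$$\max\{y-A,\min\{y+A,\pm\phi_{e,w}\}\}=y\pm A\chi_w(i).\tag{8}$$
For each residue $r$, expand $t(bi+r)=\sum_w\hat t_r(w)\chi_w(i)$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_w|\hat t_r(w)|\le\sqrt m$.

Define one averaging gate $F_r$ as follows. For each $w$, put weight $|\hat t_r(w)|/\sqrt m$ on the signal (8) that has the type of $r$ and the sign of $\hat t_r(w)$. Put the remaining weight on $y$, so that the weights sum to 1. Near every point $z$ with residue $r$,
$$F_r=y+t(z)A/\sqrt m .$$
The round outputs
$$y^+=\operatorname{clip}_{\rho/4}\big(\max_r\min\{\pi_r,F_r\}\big),$$
which equals $\operatorname{clip}_{\rho/4}(y+t(z)A/\sqrt m)$ near every $z$.

Start from $y=0$ and perform $\tau$ rounds. By (7), $\tau A/\sqrt m\ge\rho/4$, so the result is $t(z)\rho/4$ near $z$. Each round has $O(b^d+m)$ gates and depth $O(\log(2n))$. It reads only $y$, the $\pi_r$ and the $\phi_{e,w}$. The last two families are computed once, in depth $O(\log(2n))$, and copied forward. The width bound follows from (7). ∎

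## VI. The Shared-TLL Construction

Using a separate barrier for every dyadic cube would cost about $\epsilon^{-d}$ neurons. Instead, we build only $O(1)$ barrier circuits per scale, and use tables to reconfigure them from cube to cube.

**Theorem 2.** Let $f:[0,1]^d\to\mathbb R$ be 1-Lipschitz, and let $\tau\ge1$ be an integer. There is a norm-constrained GroupSort NN with groups of two that approximates $f$ uniformly to within $\epsilon$, and has
$$\text{width }\ O\big((\epsilon^{-\alpha}\tau^{-p}+\epsilon^{-d/2})\log^2(1/\epsilon)\big),\qquad\text{depth }\ O(\tau\log(1/\epsilon)).$$

*Proof.* It suffices to obtain error $49d\epsilon$ for $\epsilon=2^{-J}$. Extend $f$ to $\mathbb R^d$. For each *scale* $s=2^j\epsilon$, $0\le j\le J$, tile $[0,1]^d$ by cubes of side $s$. A *class* $\gamma$ consists of the cubes of one scale whose integer indices agree modulo $40d$. There are $O(1)$ nonempty classes per scale. Give each cube $Q$ of side $s$ the *height*
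$$h_Q=s\lfloor f(c_Q)/s\rfloor .$$

*Step 1: Switches.* The centers of a class $\gamma$ at scale $s$ lie on a grid of spacing $40ds$, with at most $1/s$ points per side. Proposition 2 therefore provides a *table*: a signal that takes a prescribed value $\pm10ds$ on each $D_Q^+$, $Q\in\gamma$.

Suppose we are given $O(1)$ signals $y_i$ and a choice $i(Q)$ for each $Q\in\gamma$. Let $\theta_i$ be a table that is positive exactly for the cubes with $i(Q)=i$. Then
$$\operatorname{clip}_{10ds}\big(\max_i\min\{y_i,\theta_i\}\big)=\operatorname{clip}_{10ds}(y_{i(Q)})\quad\text{on }D_Q^+ .$$
We call this a *switch*. It uses $O(1)$ tables and $O(1)$ further gates.

*Step 2: Routers.* We use the following theorem of Beneš [3]. For $n\ge2$ a power of two, there is a fixed network of $2\log_2n-1$ stages, each of which may exchange any of $n/2$ fixed disjoint pairs of wires, that can realize every permutation of $n$ wires.

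As in [16], this extends to assignments in which inputs are repeated. First permute each requested input to the start of a run of wires, whose length is the number of requests for that input. Then fill the runs in $\log_2n$ stages: in stage $k=0,1,\dots$, a wire whose offset within its run lies in $[2^k,2^{k+1})$ copies the wire $2^k$ places earlier. Finally, permute again.

Implement each choice by a switch. The result is a *router* with $O(n\log n)$ switches and depth $O(\log n)$ beyond its tables. On each $D_Q^+$, it realizes an assignment of inputs to outputs that may depend arbitrarily on $Q\in\gamma$, provided that the inputs are bounded by $10ds$ there. Unused inputs are set to zero.

*Step 3: Local coordinates.* For each class $\gamma$ at scale $s$ and each $u\in\mathcal U_s$, we construct a signal with
$$\Lambda_{\gamma,u}(x)=\langle u,x-c_Q\rangle\quad\text{on }D_Q^+,\text{ for all }Q\in\gamma .$$
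At scale 1, this is an input gate. Otherwise, let $\tilde Q$ be the parent of $Q$ and let $\tilde\gamma$ be its class. Since $D_Q^+\subseteq D_{\tilde Q}^+$ and $\mathcal U_s\subseteq\mathcal U_{2s}$, the desired function equals
$$\Lambda_{\tilde\gamma,u}+\langle u,c_{\tilde Q}-c_Q\rangle\quad\text{on }D_Q^+ .$$
As $Q$ varies, there are $O(1)$ such signals, so one switch suffices. The selected value is bounded by $5ds$ and is not clipped.

*Step 4: Shared barriers.* Fix a class $\gamma$ at scale $s=2^j\epsilon$. For each $Q\in\gamma$, take the lists from Proposition 1 and subtract $h_Q$ from their members. Each member then has the form $\langle u,x-c_Q\rangle+\omega$, with $u\in\mathcal U_s$ and $|\omega|\le(d+1)s$. Round $\omega$ up to a multiple of $\epsilon$, so that $|\omega|\le2ds$.

Pad each list by repetition until its length is a power of two. For every $Q$, the lists fit into $n$ slots, where $n=O(2^{jd/2})$ is a common power of two with $n\ge|\mathcal U_s|$. Place them in order of decreasing length, so that each list occupies a dyadic block of slots. Fill unused slots with the zero function. Now build the following circuit, once for the whole class:

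1. A router delivers the appropriate $\Lambda_{\gamma,u}$ to each slot.
2. In each slot, $O(j+1)$ successive switches add $\omega$, one binary digit at a time. The $i$-th switch chooses among $y$ and $y\pm2^i\epsilon$, using the sign of $\omega$.
3. A binary tree of $\min$ gates computes the minimum of every dyadic block.
4. A router on $2n$ wires delivers the minimum of each list to the position of its subcube $E$.
5. The fixed circuit described after Proposition 1 evaluates (5).

All routed and selected values are bounded by $7ds$ on $D_Q^+$, so nothing is clipped. Rounding raises (5) by between $0$ and $\epsilon$. Hence the output $B_\gamma$ satisfies, for all $Q\in\gamma$,
$$B_\gamma+h_Q\ge f\ \text{ on }Q,\qquad B_\gamma+h_Q\le f+49d\epsilon\ \text{ on }D_Q^+\setminus D_Q.\tag{9}$$

*Step 5: Assembly.* Working from small scales to large ones, we construct signals $G_\gamma$ such that, for all $Q\in\gamma$,
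$$G_\gamma+h_Q\ge f\ \text{ on }Q,\qquad G_\gamma+h_Q\le f+49d\epsilon\ \text{ on }D_Q.\tag{10}$$
For a cube of side $s$, we have $|f-h_Q|\le3ds$ on $D_Q$. So at scale $\epsilon$, the constant $G_\gamma=3d\epsilon$ works.

Let $Q\in\gamma$ have side $s>\epsilon$. Let $Q'$ be a child of $Q$, with class $\gamma'$, and put
$$Y=\min\{G_{\gamma'},B_{\gamma'}\}+h_{Q'}-h_Q .$$
By (9) and the induction hypothesis,
$$Y+h_Q\ge f\ \text{ on }Q',\qquad Y+h_Q\le f+49d\epsilon\ \text{ on }D_{Q'}^+\supseteq D_Q .$$
Clipping $Y$ at $10ds$ preserves these inequalities on $Q'$ and $D_Q$, because $|f-h_Q|\le3ds$ there.

The difference $h_{Q'}-h_Q$ is a multiple of $s/2$ of magnitude $O(s)$. So there are only $O(1)$ possible signals $Y$. For each of the $2^d$ child positions, one switch selects the correct signal for every $Q\in\gamma$. The maximum of these $2^d$ switches satisfies (10), since the children cover $Q$.

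At scale 1, we have $Q=[0,1]^d\subset D_Q$. Thus $G_\gamma+h_Q$ is the required approximation.

*Step 6: Size.* At scale $s=2^j\epsilon$, Steps 3–5 use $O((j+1)2^{jd/2})$ tables and as many other gates. The tables depend only on $x$, so we compute them side by side in the first $O(\tau J)$ layers. By Proposition 2 and $\alpha\ge d/2$, their total width is at most
$$C\sum_{j=0}^J(j+1)2^{jd/2}\Big((2^j\epsilon)^{-\alpha}\tau^{-p}+(2^j\epsilon)^{-d/2}\Big)\le CJ^2\big(\epsilon^{-\alpha}\tau^{-p}+\epsilon^{-d/2}\big).$$
The number of other gates obeys the same bound. Steps 3 and 5 each add depth $O(1)$ per scale. Step 4 adds depth $O(J)$, with all scales run in parallel. Lemma 1 completes the proof. ∎

Combining the two bounds gives our main result.

**Theorem 3.** For each $d\ge2$, there is a constant $C_0$ such that the following hold with $L_0=\lceil C_0\log(1/\epsilon)\rceil$.

*(i)* At logarithmic depth,
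$$\frac{c\,\epsilon^{-d^2/(d+2)}}{\log^4(1/\epsilon)}\le S(\epsilon,L_0)\le C\,\epsilon^{-d^2/(d+2)}\log^3(1/\epsilon).$$

*(ii)* If $L_0\le L\le\epsilon^{-o(1)}$, then $S(\epsilon,L)=\epsilon^{-d^2/(d+2)+o(1)}$.

*(iii)* At unrestricted depth,
$$\frac{c\,\epsilon^{-3d^2/(5d+2)}}{\log^2(1/\epsilon)}\le S(\epsilon,\infty)\le C\,\epsilon^{-(3d-2)/4}\log^3(1/\epsilon).$$

*Proof.* The lower bounds follow from Theorem 1, using $p<2$. For the upper bounds, multiply the width and the depth in Theorem 2. Take $\tau=1$ for *(i)* and *(ii)*. For *(iii)*, take $\tau=\lceil\epsilon^{-(d-2)/4}\rceil$, for which $\epsilon^{-\alpha}\tau^{-p}\le\epsilon^{-d/2}$. ∎

For $d=2$, all of these exponents equal 1. For $d\ge3$,
$$\frac d2<\frac{3d^2}{5d+2}<\frac{3d-2}{4}<\frac{d^2}{d+2}.$$
In particular, the depth restriction in *(ii)* cannot simply be dropped.

## VII. Conclusions

We determined the number of neurons that norm-constrained GroupSort NNs of logarithmic depth need to approximate 1-Lipschitz functions: it is $\epsilon^{-d^2/(d+2)}$, up to logarithmic factors. In the plane, this matches the exponent $d/2$ attained by unconstrained NNs. In higher dimensions, the constraints cost a polynomial factor at every depth. Two questions remain for future work: the exact exponent at unrestricted depth for $d\ge3$, and the extension to other input norms, since Proposition 1 relies on the curvature of the Euclidean ball.
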